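# A Short Proof of the Information Gain Bound for Embroid

Claude

*Autonomous unpublished manuscript*

## Abstract

Embroid (Guha et al., 2023) corrects a language model's (LM's) predictions using majority votes over nearest neighbors in an embedding space. Its main theorem bounds from below the information that these votes add at a point where the LM is wrong. We prove that theorem in two short steps. Pinsker's inequality bounds the gain by the squared mean of a single majority vote, and pairing opposite values of the vote count bounds that squared mean. The proof (1) recovers the stated constants, (2) needs no condition on the accuracy of individual neighbors, and (3) replaces the product over prompts by its largest factor. It also avoids an intermediate inequality of the original argument that is false in general.

## 1 Introduction

Prompted LMs can label data cheaply, but finding their mistakes usually takes labeled data. Embroid [1] looks for mistakes without labels. It compares the prediction on each sample with the predictions on nearby samples, and passes the neighborhood majority to a weak supervision model as an extra vote. Its main guarantee [1, Theorem 5.2] says how much this vote helps at a mispredicted point, in terms of the smoothness of the embedding and the accuracy of the prompts.

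The original argument writes the gain as a divergence and keeps one term of the resulting sum. It then factorizes over prompts, compares each vote count with a binomial, applies a tail bound, invokes an inequality between products, and ends with a tangent-line estimate. Much of this work goes into the event that every smoothed vote is correct at once.

Our starting point is that this event is not needed. One smoothed vote already supplies the claimed gain, and only its mean matters. This leaves a single inequality about the sign of a sum of independent votes, which takes two displays to prove.

Our contributions are: (1) a short proof of the theorem with its original constants; (2) a stronger bound, from the same proof, that does not weaken as prompts are added; and (3) examples that locate the gap in the original argument and show that the theorem's conventions are necessary.

## 2 Related work

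**Weak supervision.** The theorem, its setting, and the expression of the gain as a divergence are due to Guha et al. [1], who build on the label model of Fu et al. [2]. We also keep their one-line derivation of the smoothness estimate. We know of no other proof of the theorem. The closest result is that of Chen et al. [3, Theorem 2], who show that extending a weak source in embedding space lowers conditional entropy by an amount quadratic in the source's accuracy. Our inequality (7) is a pointwise version of their estimate, and we claim no novelty for it.

**Majority votes.** It is classical that a Chernoff bound on a decision error can often be halved [4, 5], and our pairing of $t$ with $-t$ comes from that idea. Such bounds are known for voters of equal accuracy [6, Theorem 3.7] and for optimally weighted voters (see [7]). Embroid uses an unweighted vote among neighbors whose accuracies may differ. A standard tool for that case is Hoeffding's comparison with the binomial distribution [8]. We argue directly instead, using log-concavity and two independent copies of the sum. Both devices also appear in the tail estimates of Keller and Klein [9]. We have not seen Lemma 5.1 stated elsewhere, although it is elementary and may be known.

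## 3 Problem setup and background

**Problem setup.** Fix a point $x_0$ with label $y\in\{-1,1\}$. There are $m$ prompts, with predictions $\boldsymbol\lambda(x)=(\lambda_1(x),\dots,\lambda_m(x))\in\{-1,1\}^m$ and accuracies $\beta_i=\Pr(\lambda_i=y)$. Let $x_1,\dots,x_k$ be the nearest neighbors of $x_0$ under an embedding $E$. Write $y_1,\dots,y_k$ for their labels and $\varepsilon_k$ for their largest distance from $x_0$. The embedding is *$M$-smooth* if, for a decreasing function $M_E$, the labels $y,\tilde y$ of two points $x,\tilde x$ satisfy

$$\Pr\big(\tilde y=c \,\big|\, y=c,\ \|E(x)-E(\tilde x)\|\le\varepsilon\big)\ge M_E(\varepsilon)\qquad(c=\pm1,\ \varepsilon>0).$$

**Weak supervision background.** The label, the predictions, and a vector $\boldsymbol\lambda_{\rm sm}$ of additional votes are modeled by

$$\Pr(y,\boldsymbol\lambda,\boldsymbol\lambda_{\rm sm})\propto\exp\big(\theta_y y+\theta^\top\boldsymbol\lambda\, y+\alpha^\top\boldsymbol\lambda_{\rm sm}\,y\big).\tag{1}$$

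Let $P$ and $Q$ be the laws of $\boldsymbol\lambda_{\rm sm}(x_0)$ given $y=1$ and $y=-1$, respectively. Let $p=\Pr(y=1\mid\boldsymbol\lambda(x_0))\in(0,1)$ be the prediction made from the prompts alone. Logarithms are natural, and $\operatorname{sgn}0=0$.

## 4 Embroid

The analysis in [1] concerns the majority vote, which is Embroid with both thresholds set to zero. The smoothed vote and the neighborhood accuracy of prompt $i$ are

$$\lambda_{\rm sm}[i](x_0)=\operatorname{sgn}\sum_{j=1}^k\lambda_i(x_j),\qquad \beta_{{\rm NN}_k,i}=\frac1k\sum_{j=1}^k\Pr\big(\lambda_i(x_j)=1\mid y=1\big).$$

We use the following modeling assumptions. Each is also used in [1, Appendix C.2].

- **(A1)** The vectors $\boldsymbol\lambda_{\rm sm}(x_0)$ and $\boldsymbol\lambda(x_0)$ are independent given $y$, and $Q(v)=P(-v)$. Both properties follow from (1), under which $\Pr(\boldsymbol\lambda_{\rm sm}=v\mid y,\boldsymbol\lambda)\propto e^{y\alpha^\top v}$.
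- **(A2)** For each $i$, the votes $\lambda_i(x_1),\dots,\lambda_i(x_k)$ are independent given $y$.
- **(A3)** Smoothness and prompt accuracy apply to each neighbor. That is, $\Pr(y_j=1\mid y=1)\ge M_E(\varepsilon_k)$ and $\Pr(\lambda_i(x_j)=1\mid y_j=1,\,y=1)=\beta_i$.

The original argument further assumes that every neighbor's vote agrees with $y$ with probability at least $1/2$. We do not need this.

## 5 Theoretical analysis

We first state the fact about majority votes on which the theorem rests. Proofs are in Appendix C.

**Lemma 5.1.** *Let $T$ be a sum of $k$ independent $\{-1,1\}$-valued random variables, and let $\mu=\mathbb E[T]/k$. Then*

$$(\mathbb E\operatorname{sgn}T)^2\ge1-2e^{-k\mu^2/2}.$$

**Information gain.** As in [1], take the true label of $x_0$ to be $1$. The pointwise information gain, written there as $H(y\mid\boldsymbol\lambda(x_0))-H(y\mid\boldsymbol\lambda(x_0),\boldsymbol\lambda_{\rm sm}(x_0))$, is the expected reduction in log loss on this true label [1, Appendix C.2]:

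$$G=\mathbb E_{v\sim P}\left[\log\frac{\Pr\big(y=1\mid\boldsymbol\lambda(x_0),\ \boldsymbol\lambda_{\rm sm}(x_0)=v\big)}{p}\right].\tag{2}$$

The theorem of [1] is posed for a point on which the LM is incorrect [1, Section 5], meaning $p\le1/2$. Put

$$\eta_i=\exp\big[-2k(\beta_{{\rm NN}_k,i}-\tfrac12)^2\big].$$

**Theorem 5.2.** *Assume (A1)–(A3) and $p\le1/2$. Then $\beta_{{\rm NN}_k,i}\ge\beta_iM_E(\varepsilon_k)$ for every $i$, and*

$$G\ \ge\ 2(1-p)\Big[\max_i\,(1-\eta_i)-\tfrac12\Big]\ \ge\ 2(1-p)\Big[\prod_{i=1}^m(1-\eta_i)-\tfrac12\Big].\tag{3}$$

The outer inequality and the estimate on $\beta_{{\rm NN}_k,i}$ together are [1, Theorem 5.2]. The proof gives somewhat more.

- **Number of prompts:** The best prompt determines the bound, so adding a poor prompt cannot weaken it at a given $p$. Independence between the smoothed votes of different prompts is never used.
- **Unequal neighbors:** Only the average accuracy of the neighbors enters. Some of them may be worse than random.
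- **Correct base predictions:** For every $p\in(0,1)$, whether or not the LM is wrong,

$$G\ge2(1-p)^2\big(1-2\min_i\eta_i\big).\tag{4}$$

## 6 Results

We use small examples to compare the bounds and to test the conventions of the theorem. All have balanced classes.

### 6.1 How much stronger is the bound?

Take the example of [1], with $k=10$, $\beta_{{\rm NN}_k,i}=0.7$ and $p=0.25$. For one prompt, the product bound gives $0.076$ nats and (4) gives $0.114$. For three such prompts and the same $p$, the product bound is negative, while (4) still gives $0.114$.

### 6.2 Why is a tail bound not enough?

The original argument passes through the inequality $G\ge2(1-p)\big(P(1,\dots,1)-\tfrac12\big)$ and estimates $P(1,\dots,1)$ by Hoeffding's tail bound. That intermediate inequality can fail. Let $m=k=1$ and $\beta_1=0.6$, let the neighbor always share the label of $x_0$, and let the LM be wrong on $x_0$. Then $p=0.4$, $P(1)=0.6$, and

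$$G=0.6\log\frac{0.6}{0.48}+0.4\log\frac{0.4}{0.52}\approx0.029<0.12.$$

The second term is negative, and the original argument discards it. The theorem nevertheless holds because a majority vote is more accurate than the tail bound shows. Lemma 5.1 recovers the required margin.

### 6.3 Ablations

Let $m=1$, $k=3$ and $\beta_1=0.999$. Let each neighbor independently share the label of $x_0$ with probability $899/998$. Then $\beta_{{\rm NN}_k,1}=0.9$ and $P(1)=0.972$. The right side of (3) is $(1-p)(1-2e^{-0.96})>0.234(1-p)$.

**The restriction to mispredicted points is needed.** If the LM is right on $x_0$, then $p=0.999$. Put $R=pP+(1-p)Q$. Appendix C.2 shows that $G={\rm KL}(P\|R)$, so $\log u\le u-1$ gives

$$G\le\sum_v\frac{(P(v)-R(v))^2}{R(v)}<4\cdot10^{-5}.$$

The right side of (3) exceeds $2\cdot10^{-4}$.

**The gain must be taken at the true label.** If the LM is wrong on $x_0$, then $p=0.001$ and the right side of (3) exceeds $0.23$. The Shannon entropy of $y$ given $\boldsymbol\lambda(x_0)$ is below $0.008$. Hence (2) cannot be replaced by a difference of Shannon entropies, which would average over both labels.

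## 7 Conclusion

The information gain bound for Embroid follows from Pinsker's inequality and one estimate on the mean of a majority vote. Like the original analysis, the proof treats neighbors as conditionally independent. It does not cover LM errors that are correlated within a neighborhood.

## A Notation

| Symbol | Meaning |
|---|---|
| $m,\ k$ | Numbers of prompts and of neighbors |
| $p$ | Probability given to the true label by the prompts alone ($p_{\boldsymbol\lambda}$ in [1]) |
| $P,\ Q$ | Laws of the smoothed votes given $y=1$ and $y=-1$ |
| $\beta_i,\ \beta_{{\rm NN}_k,i}$ | Accuracy and neighborhood accuracy of prompt $i$ |
| $\eta_i$ | $\exp[-2k(\beta_{{\rm NN}_k,i}-1/2)^2]$ |
| $G$ | Pointwise information gain (2) |

## B Probability background

We use three textbook facts.

**Pinsker's inequality** [10, Lemma 11.6.1]. For distributions $P,R$ on a finite set, $\sum_v|P(v)-R(v)|\le\sqrt{2\,{\rm KL}(P\|R)}$, where ${\rm KL}(P\|R)=\sum_vP(v)\log\frac{P(v)}{R(v)}$.

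**Hoeffding's lemma** [11]. If $X$ takes values in $[-1,1]$, then $\mathbb Ee^{hX}\le e^{h\mathbb EX+h^2/2}$ for every real $h$.

**Log-concavity** [12]. The mass function $f$ of a sum of $k$ independent $\{-1,1\}$-valued variables is log-concave on $k+2\mathbb Z$. That is, $f(a)f(d)\le f(b)f(c)$ for all points of this lattice with $b,c\in[a,d]$ and $a+d=b+c$.

## C Proofs

### C.1 Proof of Lemma 5.1

Let $f$ be the mass function of $T$, and let $T'$ be an independent copy of $T$. For positive $t\in k+2\mathbb Z$, let $w_t$ be the probability that $T<0<T'$ and $\min(|T|,|T'|)=t$. On this event, either $T'=t$ and $T<-t$, or $T=-t$ and $T'\ge t$. Therefore

$$\begin{aligned}w_t&=f(t)\Pr(T<-t)+f(-t)\Pr(T\ge t)\\&\le f(t)\Pr(T<-t)+f(t)\Pr(T\ge-t)=f(t).\end{aligned}\tag{5}$$

The inequality is the log-concavity relation $f(-t)f(t+u)\le f(t)f(-t+u)$, summed over $u=0,2,4,\dots$.

Negating all the summands leaves $w_t$ unchanged, because $T$ and $T'$ are exchangeable. So (5) applied to $-T$ gives $w_t\le f(-t)$ as well.

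Now $\Pr(TT'=0)\le2f(0)$ and $\Pr(TT'<0)=2\sum_{t>0}w_t$. Using $2\le e^{-\mu t}+e^{\mu t}$, and then Hoeffding's lemma with $h=-\mu$ on each summand, we obtain

$$\begin{aligned}1-(\mathbb E\operatorname{sgn}T)^2=\mathbb E\big[1-\operatorname{sgn}(TT')\big]&\le2f(0)+4\sum_{t>0}w_t\\&\le2f(0)+2\sum_{t>0}\big(e^{-\mu t}f(t)+e^{\mu t}f(-t)\big)\\&=2\,\mathbb Ee^{-\mu T}\le2e^{-k\mu^2/2}.\end{aligned}\tag{6}$$

∎

### C.2 Proof of Theorem 5.2

Let $R=pP+(1-p)Q$. By (A1) and Bayes' rule, the posterior in (2) equals $pP(v)/R(v)$. Hence $G={\rm KL}(P\|R)$.

Fix $i$, and let $s_i$ be the mean of the coordinate $v_i$ under $P$. By (A1), its mean under $Q$ is $-s_i$. Since $|v_i|\le1$ and $P-R=(1-p)(P-Q)$, Pinsker's inequality gives

$$G\ge\frac12\Big(\sum_vv_i\big(P(v)-R(v)\big)\Big)^2=2(1-p)^2s_i^2.\tag{7}$$

By (A2), Lemma 5.1 applies to $T=\sum_j\lambda_i(x_j)$ given $y=1$, with $\mu=2\beta_{{\rm NN}_k,i}-1$. It yields $s_i^2\ge1-2\eta_i$, which proves (4). When $p\le1/2$ we have $2(1-p)\ge1$, so

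$$G\ge(1-p)s_i^2\ge2(1-p)\big[(1-\eta_i)-\tfrac12\big].$$

This holds for every $i$, and a product of numbers in $[0,1]$ is at most each of its factors. This proves (3).

Finally, (A3) gives, for each neighbor,

$$\Pr(\lambda_i(x_j)=1\mid y=1)\ge\Pr(\lambda_i(x_j)=1,\ y_j=1\mid y=1)\ge\beta_iM_E(\varepsilon_k).$$

Averaging over $j$ gives $\beta_{{\rm NN}_k,i}\ge\beta_iM_E(\varepsilon_k)$. ∎
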